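# THE EXACT THRESHOLD FOR HYBRID GRADIENT PROJECTION WITH PERIODIC STEP SIZES

Claude

*Autonomous unpublished manuscript*

Zheng and Yin proved that a hybrid gradient projection method converges strongly when its step sizes vary slowly and stay inside $(0,2/\varsigma)$, where $\varsigma$ is the Lipschitz constant of the gradient. We determine how far this bound can be relaxed for periodic step sizes, for objectives that are convex and smooth on the whole Hilbert space. Every positive periodic pattern has a threshold $\varsigma_*$, defined by finite cycles of the gradient projection method. If $\varsigma<\varsigma_*$, the hybrid method converges strongly on every solvable problem under the original conditions on its other parameters. If $\varsigma>\varsigma_*$, there is a problem on a polytope on which it runs forever through non-optimal vertices, for every choice of the viscosity weights. For two alternating steps $a,b$ we obtain $\varsigma_*=\min\{1/a+1/b,\,2/|a-b|\}$. No claim is made at $\varsigma=\varsigma_*$.

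**Keywords:** gradient projection, hybrid method, long steps, cycles, strong convergence.

**MSC2020:** 90C25, 47J25, 65K05.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. The projection $P_{\mathcal C}z$ is the point of $\mathcal C$ characterized by

$$\langle z-P_{\mathcal C}z,\ q-P_{\mathcal C}z\rangle\le0,\quad\forall q\in\mathcal C.\tag{1}$$

We consider the problem

$$\min_{z\in\mathcal C}\varphi(z),\tag{2}$$

where $\varphi:\mathcal H\to\mathbb R$ is convex and $\nabla\varphi$ is $\varsigma$-Lipschitz on $\mathcal H$. Its solution set is denoted by $\mathrm{Sol}(\mathcal C,\varphi)$. The solutions are the fixed points of

$$U_\gamma=P_{\mathcal C}(I-\gamma\nabla\varphi),\qquad\gamma>0.$$

Iterating $U_\gamma$ with $\gamma<2/\varsigma$ gives only weak convergence in general. Xu [16] obtained strong convergence by adding a viscosity term. Zheng and Yin [18] studied the hybrid scheme

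$$x_{n+1}=U_{\varpi_n}P_{\mathcal C}\big(\tau_n\mu\psi(x_n)+(I-\tau_n\phi)x_n\big),\tag{3}$$

where $\psi$ is a $\delta$-contraction and $\phi$ is a bounded linear operator with $\langle\phi x,x\rangle\ge\sigma\|x\|^2$. They proved strong convergence under the conditions

(C1): $\tau_n\to0$, $\sum_n\tau_n=\infty$ and $0<\mu<\sigma/\delta$;

(C2): $0<\liminf\varpi_n\le\limsup\varpi_n<2/\varsigma$ and $\varpi_{n+1}-\varpi_n\to0$.

For the method without viscosity, suitably placed steps longer than $2/\varsigma$ are known to help. Grimmer [8] certified particular periodic patterns for gradient descent. Altschuler and Parrilo [1] introduced the silver schedule, and Bok and Altschuler [3] extended it to the projected method. Lower bounds on the attainable rates appear in [9, 12]. These results do not decide whether a given pattern converges.

In the other direction, Goujaud, Dieuleveut and Taylor [6] disprove convergence of first-order methods by searching for cycles. Robust cycles for the heavy-ball method are constructed in [7]. The absence of cycles, however, does not by itself exclude aperiodic or unbounded orbits.

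In this paper we show that finite cycles determine the range of validity of (3) for every periodic pattern, apart from one boundary value of $\varsigma$. Below that value the method converges strongly (Theorem 3.1). Above it we construct a counterexample that no choice of $\{\tau_n\}$ repairs (Theorem 3.2). Theorem 3.3 computes the threshold for period two and shows that unconstrained quadratics are not the worst case.

The proof uses smooth convex interpolation [13] and the multipliers of Zames and Falb [17] and Willems and Brockett [14], which were applied to optimization in [11]. The closest converse result we know is that of Kharitenko and Scherer [10]. They showed by duality that the multiplier test is exact for stable time-invariant linear systems in feedback with a slope-restricted nonlinearity of arbitrary dimension. Our separation argument is of the same kind. The additional work comes from the projection and the lack of strong convexity. Separation yields only a non-strict inequality, and we must show that it nevertheless controls every step of an orbit.

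## 2. Preliminaries

**Definition 2.1.** An *$L$-problem* is a problem (2), in any real Hilbert space, whose gradient is $L$-Lipschitz. A *pattern* is a positive sequence $h=(h_k)_{k\in\mathbb Z}$ with a period $N$. An *orbit* is a sequence $(z_k)_{k\ge m}$ in $\mathcal C$ with $z_{k+1}=U_{h_k}z_k$. A *cycle* is a nonconstant periodic orbit. The *threshold* of $h$ is

$$\varsigma_*(h)=\inf\{L>0:\text{ some }L\text{-problem has a cycle}\}.$$

Write $a=\min_kh_k$ and $b=\max_kh_k$. A finite piece of an orbit is unchanged when $\mathcal C$ is replaced by the convex hull of that piece. For sequences $x,g$ define $Dx$ and $s=s(x,g)$ by

$$(Dx)_k=\frac{x_k-x_{k+1}}{h_k},\qquad s_{k+1}=(Dx)_k-g_k.$$

**Definition 2.2.** Let $n\ge2$ be a multiple of $N$. For $n$-periodic sequences $x,g$ in a Euclidean space and $n$-periodic real sequences $f,r$, put

$$A_{jk}=f_k-f_j-\langle g_j,x_k-x_j\rangle-\frac{\|g_k-g_j\|^2}{2L},\qquad B_{jk}=r_k-r_j-\langle s_j,x_k-x_j\rangle.$$

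We call $(x,g,f,r)$ a *strict $L$-cycle* if $A_{jk}>0$ and $B_{jk}>0$ whenever $j\not\equiv k\pmod n$.

**Definition 2.3.** A *multiplier* is a real matrix $\Lambda=(\Lambda_{jk})_{j,k\in\mathbb Z}$ such that $\Lambda_{j+N,k+N}=\Lambda_{jk}$, the off-diagonal entries are nonpositive, and the row sums $\Lambda\mathbf 1$ and column sums $\Lambda^\top\mathbf 1$ are nonnegative.

The rows and columns of a multiplier are absolutely summable. For sequences write $[y,v]=\sum_j\langle y_j,v_j\rangle$. If $y$ has finite support, then

$$2[y,\Lambda y]=\sum_{j\ne k}|\Lambda_{jk}|\,\|y_j-y_k\|^2+\sum_j(\Lambda\mathbf 1+\Lambda^\top\mathbf 1)_j\|y_j\|^2.\tag{4}$$

**Lemma 2.1** ([2, 13]). *A convex function with $L$-Lipschitz gradient on a Hilbert space satisfies*

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2.\tag{5}$$

*Conversely, if finitely many triples $(x_j,g_j,f_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy $A_{jk}\ge0$ for all $j,k$, then some such function has $\varphi(x_j)=f_j$ and $\nabla\varphi(x_j)=g_j$.*

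The following estimates are standard.

**Lemma 2.2.** *For a $\varsigma$-problem, let $z,q\in\mathcal C$ and $z^+=U_\gamma z$. Then*

$$\|z^+-q\|^2+2\gamma(\varphi(z^+)-\varphi(q))\le\|z-q\|^2+(\gamma\varsigma-1)\|z^+-z\|^2,\tag{6}$$

$$\varphi(z^+)-\varphi(q)\le\langle\nabla\varphi(z^+)-\nabla\varphi(z)-\gamma^{-1}(z^+-z),\ z^+-q\rangle,\tag{7}$$

$$\|z^+-z\|^2\le2\gamma\max\{1,\gamma\varsigma\}\,(\varphi(z)-\inf\nolimits_{\mathcal C}\varphi),\tag{8}$$

$$\|U_{\gamma'}z-z^+\|\le|1-\gamma'/\gamma|\,\|z^+-z\|,\quad\forall\gamma'>0.\tag{9}$$

*Proof.* By (1), $\gamma\langle\nabla\varphi(z),z^+-q\rangle\le\langle z-z^+,z^+-q\rangle$. Combining this with

$$\varphi(z^+)-\varphi(q)\le\langle\nabla\varphi(z),z^+-q\rangle+\tfrac\varsigma2\|z^+-z\|^2$$

gives (6), and combining it with convexity at $z^+$ gives (7). For (8), apply the descent lemma at $z+t(z^+-z)$ with $t=\min\{1,1/(\gamma\varsigma)\}$. Finally, (1) gives $z^+=P_{\mathcal C}(z-\gamma'\nabla\varphi(z)+(1-\gamma'/\gamma)(z^+-z))$, which implies (9). □

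Taking $q=z$ in (6) shows that $\varsigma_*(h)\ge2/b$. Also $|\prod_{k=0}^{N-1}(1-\lambda h_k)|=1$ for some $\lambda\in[1/a,2/a]$, and then $\lambda x^2/2$ has a cycle on $\mathbb R$. Hence $2/b\le\varsigma_*(h)\le2/a$.

**Lemma 2.3** ([15]). *If $V_i\ge0$ and $V_{i+1}\le(1-\theta_i)V_i+\theta_i\beta_i$, where $\theta_i\in(0,1)$, $\sum\theta_i=\infty$ and $\beta_i\to0$, then $V_i\to0$.*

## 3. Main results

**Algorithm 3.1** ([18]). Let $\psi:\mathcal C\to\mathcal H$ be a $\delta$-contraction, $0<\delta<1$. Let $\phi$ be bounded, linear and strongly positive with coefficient $\sigma$. Take $\mu>0$, $\tau_n\in(0,1)$ and $\varpi_n>0$, and put $F=\phi-\mu\psi$. Starting from $x_0\in\mathcal C$, compute

$$y_n=P_{\mathcal C}(x_n-\tau_nFx_n),\qquad x_{n+1}=U_{\varpi_n}y_n.$$

We first fix a pattern $h$ and establish an alternative. A strict $L$-cycle produces a cycle that survives perturbations. If none exists, then all problems with a smaller Lipschitz constant satisfy a uniform descent estimate.

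**Lemma 3.1.** *If a strict $L$-cycle exists, then some $L$-problem on a polytope $\mathcal C$ has a cycle $(v_k)$ of vertices such that $P_{\mathcal C}$ equals $v_{k+1}$ on a neighborhood of $v_k-h_k\nabla\varphi(v_k)$ for every $k$.*

*Proof.* Put $\rho_k=(r_{k+1}-r_k)/h_k$. For $\varepsilon>0$, add one coordinate:

$$v_k=(x_k,\varepsilon r_k),\quad\tilde g_k=(g_k,\varepsilon^{-1}-\varepsilon\rho_k),\quad\tilde s_k=(s_k,-\varepsilon^{-1}),\quad\tilde f_k=f_k+r_k.$$

The interpolation quantities of $(v_k,\tilde g_k,\tilde f_k)$ are

$$A_{jk}+\varepsilon^2\rho_j(r_k-r_j)-\frac{\varepsilon^2}{2L}(\rho_k-\rho_j)^2.$$

For small $\varepsilon$ they are nonnegative, so Lemma 2.1 supplies $\varphi$. Let $\mathcal C$ be the convex hull of the $v_k$. We have

$$v_k-h_k\tilde g_k=v_{k+1}+h_k\tilde s_{k+1},\qquad\langle\tilde s_j,v_k-v_j\rangle=-B_{jk}<0\quad(j\not\equiv k).$$

Thus $v_0,\dots,v_{n-1}$ are distinct vertices. The strict inequalities persist under small changes of $\tilde s_j$, and (1) gives the claim. □

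**Lemma 3.2.** *Suppose that $bL>2$ and no strict $L$-cycle exists. Then there are multipliers $\Lambda,M$ and $c>0$ such that all finitely supported sequences $x,g$ in any Hilbert space satisfy*

$$[g,\Lambda(x-g/L)]+[s(x,g),Mx]\le0,\tag{10}$$

$$[g,\Lambda g]\ge c\sum_k\|g_{k+1}-g_k\|^2.\tag{11}$$

*Proof.* **Step 1: separation.** Fix a multiple $n\ge2$ of $N$. The arrays $(A_{jk},B_{jk})_{j\not\equiv k}$ form a convex cone, because data can be scaled and placed in orthogonal sums. This cone misses the open positive orthant. Hence there are weights $\lambda_{jk},m_{jk}\ge0$, not all zero, with

$$\sum_{j\not\equiv k}(\lambda_{jk}A_{jk}+m_{jk}B_{jk})\le0$$

for all data. By averaging, we may take the weights invariant under translation by $N$.

Let $\Lambda^{(n)},M^{(n)}$ be the matrices on $\mathbb Z/n\mathbb Z$ with off-diagonal entries $-\lambda_{jk},-m_{jk}$ and zero row sums. Since $f$ and $r$ are arbitrary, their coefficients vanish. This says that the column sums are zero too. The last inequality is therefore (10) on $\mathbb Z/n\mathbb Z$.

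Normalize by $\sum_{j=0}^{N-1}(\Lambda^{(n)}_{jj}+M^{(n)}_{jj})=1$. All entries are then bounded by $1$. Along a subsequence $n\to\infty$ they converge for each $(j,k)\in\mathbb Z^2$. By Fatou's lemma the limits $\Lambda,M$ are multipliers, and they satisfy the same normalization.

For finitely supported scalar sequences, (10) involves finitely many entries, so it passes to the limit. Summing over coordinates gives it in Hilbert space.

Moreover $\Lambda\ne0$. Otherwise we could choose $g$ with $s(x,g)=x$ and obtain $[x,Mx]\le0$ for all $x$. This would force the diagonal of $M$ to vanish as well.

**Step 2: row sums.** For $n$-periodic real sequences, with $N\mid n$, let $[\cdot,\cdot]_n$ denote summation over one period. Truncate such a sequence $x$ to many periods, apply (10) with $s=0$, and divide by the number of periods. In the limit,

$$W(x):=[Dx,\Lambda(x-Dx/L)]_n\le0.\tag{12}$$

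The range of $D$ consists of the sequences $g$ with $[h,g]_n=0$. Adding constants to $x$ in (12) shows that $\Lambda\mathbf 1$ is orthogonal to this range. Hence $\Lambda\mathbf 1=\kappa h$ for some $\kappa\ge0$. If $\kappa>0$, then (4) gives (11).

Assume from now on that $\kappa=0$. Row and column sums have the same total over a period, so the column sums vanish too. Join $j\ne k$ by an edge when $\Lambda_{jk}\ne0$ or $\Lambda_{kj}\ne0$. It suffices to prove that this graph on $\mathbb Z$ is connected. Indeed, (11) then follows from (4) by fixing paths from $k$ to $k+1$ for $0\le k<N$ and translating them.

**Step 3: connectedness modulo $n$.** Let $q$ be the greatest common divisor of the edge lengths, and let $n$ be any multiple of $2qN$. Consider the equivalence relation generated by the edges and by $j\sim j+n$. Let $\mathcal V$ be the space of sequences that are constant on its classes, and let $\mathcal V_0=\{g\in\mathcal V:[h,g]_n=0\}$. Both $\Lambda$ and $\Lambda^\top$ annihilate $\mathcal V$.

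Given $g\in\mathcal V_0$, choose $n$-periodic $x,y$ with $Dx=g$, $[h,x]_n=0$ and $Dy=x$. Then

$$0\ge W(x+ty)=t[x,\Lambda x]_n+O(t^2).$$

So $[x,\Lambda x]_n=0$, and the periodic form of (4) gives $x\in\mathcal V_0$. The injective linear map $g\mapsto x$ therefore maps $\mathcal V_0$ onto itself. Since $D\mathbf 1=0$, we obtain $D\mathcal V\subset\mathcal V$.

Suppose that there are at least two classes. Each class $Z$ contains some $k$ whose successor lies in another class $Z'$. The value

$$(D\mathbf 1_{Z'})_j=-\mathbf 1_{Z'}(j+1)/h_j$$

is the same for all $j\in Z$. Hence $Z+1\subset Z'$, and $h$ is constant on $Z$. The relation is thus translation invariant, so its classes are the cosets of the subgroup generated by $n$ and the edge lengths. This subgroup is $q\mathbb Z$. In particular, $h$ is $q$-periodic.

Since $bL>2$, the intermediate value theorem gives a $q$-periodic sequence $\ell_k\in(0,L)$ with

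$$\prod_{k=0}^{q-1}(1-h_k\ell_k)=-1.$$

Define $x_0=1$ and $x_{k+1}=(1-h_k\ell_k)x_k$. Then $Dx=\ell x$ and $x_{k+q}=-x_k\ne0$. Multiplication by a $q$-periodic sequence commutes with $\Lambda$, so

$$W(x)=[v,\Lambda v]_n,\qquad v_k=\sqrt{\ell_k(1-\ell_k/L)}\,x_k.$$

Some edge length is an odd multiple of $q$, and $v$ changes sign across that edge. Thus $W(x)>0$, contrary to (12). There is only one class.

**Step 4: connectedness on $\mathbb Z$.** The integers $m$ for which $0$ is connected to $mN$ form a subgroup $d\mathbb Z$. By Step 3 it contains an integer congruent to $1$ modulo $n/N$. Hence $d\ne0$. Taking $n$ divisible by $2qNd$ then gives $d=1$. By Step 3, every integer is connected to a multiple of $N$. The graph is connected. □

For an orbit put $E(m,T)=\sum_{k=m}^{m+T-1}\|z_{k+1}-z_k\|^2$. We also use the Moreau envelope

$$\varphi_T(z)=\min_{q\in\mathcal C}\Big\{\varphi(q)+\frac{\|z-q\|^2}{2T}\Big\},$$

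and denote its minimizer by $p_T(z)$. In the next two results all constants depend only on $h,\varsigma,L$. The letter $K$ denotes a constant that may change between lines.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $0<\varsigma<L$. There are $K_1,T_0$ such that every orbit of every $\varsigma$-problem satisfies, for all integers $T\ge T_0$,*

$$E(m,T)\le K_1\|z_m-p_T(z_m)\|^2+\tfrac14E(m,2T).\tag{13}$$

*Proof.* After shifting the pattern and the multipliers, we may take $m=0$. Put

$$p=p_T(z_0),\quad x_k=z_k-p,\quad g_k=\nabla\varphi(z_k)-\nabla\varphi(p),\quad R=\|x_0\|,\quad Q=R^2+E(0,2T).$$

The vectors

$$\nu_*=x_0/T-\nabla\varphi(p),\qquad\nu_{k+1}=(Dz)_k-\nabla\varphi(z_k)$$

are outer normals to $\mathcal C$ at $p$ and $z_{k+1}$, respectively. In this proof set $s_k=\nu_k-\nu_*$. Then

$$x_{k+1}=x_k-h_k(g_k+s_{k+1}+x_0/T).\tag{14}$$

We have $\langle s_k,x_k\rangle\ge0$, and (5) gives $\|g_k\|^2\le\varsigma\langle g_k,x_k\rangle$. Hence

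$$2\langle g_k,x_{k+1}\rangle\ge\langle g_k,x_k\rangle-\varsigma\|x_{k+1}-x_k\|^2.$$

Taking the inner product of (14) with $2x_{k+1}$ now yields

$$\|x_{k+1}\|^2+h_k\langle g_k,x_k\rangle+2h_k\langle s_{k+1},x_{k+1}\rangle\le\|x_k\|^2+b\varsigma\|x_{k+1}-x_k\|^2+\frac{2bR}T\|x_{k+1}\|.$$

Sum these inequalities and absorb the last terms. We obtain

$$\max_{0\le k\le2T}\|x_k\|^2+\sum_{k=1}^{2T-1}\big(\|g_k\|^2+\langle g_k,x_k\rangle+\langle s_k,x_k\rangle\big)\le KQ.\tag{15}$$

Let $w_k=2-k/T$ for $1\le k\le2T$, and $w_k=0$ otherwise. Put $X=wx$, $G=wg$, $S=ws$ and $e=S-s(X,G)$. By (14), $e$ is supported in $[1,2T]$, with $e_1=w_1(x_0/h_0-g_0-x_0/T)$ and

$$e_k=\frac1T\Big(-w_kx_0+g_{k-1}-\frac{x_{k-1}}{h_{k-1}}\Big),\qquad2\le k\le2T.\tag{16}$$

Inequality (10) for $(X,G)$ reads

$$\Big(\frac1\varsigma-\frac1L\Big)[G,\Lambda G]+[G,\Lambda(X-G/\varsigma)]+[S,MX]\le[e,MX].\tag{17}$$

To estimate its terms, set

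$$\omega_d=\max_j(|\Lambda_{j,j+d}|+|M_{j,j+d}|),\qquad\varepsilon_T=\frac1{\sqrt T}+\sum_{d\ne0}\omega_d\min\Big\{1,\frac{|d|}{\sqrt T}\Big\}.$$

Since $\sum\omega_d<\infty$, we have $\varepsilon_T\to0$.

*The left side of (17).* For $j\ge1$ and every $k$ we have $w_k-w_j\le\min\{2,|k-j|/T\}$. Therefore $(\Lambda w)_j$ and $(\Lambda^\top w)_j$ are at least $-2\varepsilon_T$. The same holds for $M$.

Suppose that $\langle y_j,v_k\rangle\le\alpha_j+\beta_k$, with $\alpha_j,\beta_k\ge0$ and equality when $j=k$. The signs of the off-diagonal entries give

$$[wy,\Lambda(wv)]\ge\sum_jw_j\big(\alpha_j(\Lambda w)_j+\beta_j(\Lambda^\top w)_j\big)\ge-4\varepsilon_T\sum_{j=1}^{2T-1}\langle y_j,v_j\rangle,$$

and likewise for $M$. We apply this twice, in each case with $\alpha_j=\langle y_j,v_j\rangle-\beta_j$.

- For $y=g$ and $v=x-g/\varsigma$, take $\beta_k=\varphi(z_k)-\varphi(p)-\langle\nabla\varphi(p),x_k\rangle-\|g_k\|^2/(2\varsigma)$. The three required inequalities are instances of (5).
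- For $y=s$ and $v=x$, take $\beta_k=-\langle\nu_*,x_k\rangle$. They hold because $\nu_*$ and $\nu_j$ are outer normals.

By (15), the second and third terms of (17) are each at least $-K\varepsilon_TQ$.

*The right side of (17).* By (15), $\|(MX)_k\|\le K\sqrt Q$. The term $e_1$ and the first two terms in (16) thus contribute at most $K(R\sqrt Q+Q/\sqrt T)$. For the third term, write

$$(MX)_k=(M\mathbf 1)_kw_kx_k+Y_k,\qquad Y_k=\sum_{j\ne k}|M_{kj}|(X_k-X_j).$$

Since $-\langle x_{k-1},x_k\rangle\le\|x_k-x_{k-1}\|^2/4$, the first part contributes at most $KQ/T$. Moreover,

$$\sum_k\|X_k\|\le KT\sqrt Q,\qquad\sum_k\|X_{k+1}-X_k\|\le K\sqrt{TQ}.$$

Hence $\sum_k\|Y_k\|\le KT\varepsilon_T\sqrt Q$, and the second part contributes at most $K\varepsilon_TQ$.

It follows that $[G,\Lambda G]\le K(R\sqrt Q+\varepsilon_TQ)$. For $1\le k<T$ we have $G_{k+1}-G_k=w_{k+1}(g_{k+1}-g_k)-g_k/T$ and $w_{k+1}\ge1$. So (11) and (15) give

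$$\sum_{k=1}^{T-1}\|g_{k+1}-g_k\|^2\le K(R\sqrt Q+\varepsilon_TQ).$$

By (7) with $q=z$ and Young's inequality,

$$\frac{E(1,T-1)}{2b}\le\varphi(z_1)-\varphi(z_T)+\frac b2\sum_{k=1}^{T-1}\|g_{k+1}-g_k\|^2.$$

From $p=P_{\mathcal C}(p+h_0\nu_*)$ and nonexpansiveness of $P_{\mathcal C}$, we get $\|z_1-z_0\|\le KR$. Then (6) gives $\varphi(z_1)-\varphi(p)\le KR^2$. Also $\varphi(p)-\varphi(z_T)\le-\langle x_0,x_T\rangle/T\le KR\sqrt Q$. Therefore

$$E(0,T)\le K(R\sqrt Q+\varepsilon_TQ).$$

Young's inequality and $\varepsilon_T\to0$ give (13). □

The next proof uses the Moreau envelope as a potential, a device from Davis and Drusvyatskiy [4].

**Proposition 3.1.** *Suppose that no strict $L$-cycle exists, and let $0<\varsigma<L$. There are $K_0,N_0,c_0>0$ such that every orbit of every $\varsigma$-problem has the following properties.*

(i) $\displaystyle\sum_{k\ge m}\|z_{k+1}-z_k\|^2\le K_0(\varphi(z_m)-\inf\nolimits_{\mathcal C}\varphi)$.

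(ii) *Some $n\in(m,m+N_0]$ satisfies $\varphi(z_n)\le\varphi(z_m)-c_0E(m,N_0)$.*

*Proof.* Again take $m=0$.

(i) By passing to convex hulls of finite pieces, we may assume that $\mathcal C$ is bounded. Write $E$ for the sum and $\Delta=\varphi(z_0)-\min_{\mathcal C}\varphi$. If $bL\le2$, then (6) with $q=z$ proves the claim. Otherwise (13) holds. Iterating it and using $E(0,T)\le T(\operatorname{diam}\mathcal C)^2$ shows that $E<\infty$.

Testing the definition of $\varphi_{2T}(z)$ at $p_T(z)$ gives

$$\|z-p_T(z)\|^2\le4T(\varphi_T-\varphi_{2T})(z).$$

Sum (13) over $m\ge0$. The left side is at least $T(E-E(0,T))$, while $\sum_mE(m,2T)\le2TE$. Thus

$$\frac E2\le E(0,T)+4K_1\sum_{m\ge0}(\varphi_T-\varphi_{2T})(z_m).$$

Add these inequalities for $T=2^jT_0$, $0\le j<J$, and put $t=2^JT_0$:

$$\frac{JE}2\le JE(0,t)+4K_1\sum_{m\ge0}(\varphi-\varphi_t)(z_m).\tag{18}$$

Next apply (6) with $q=p_t(z_m)$, and use $\varphi(q)\le\varphi_t(z_m)$. This gives

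$$h_m(\varphi-\varphi_t)(z_{m+1})\le(t+h_m)\big(\varphi_t(z_m)-\varphi_t(z_{m+1})\big)+\frac{b\varsigma}2\|z_{m+1}-z_m\|^2.$$

Divide by $t+h_m$ and sum. The sum in (18) is then at most $K(t\Delta+E)$, with $K$ independent of $t$. Also, (6) and (8) show that each step increases $\varphi-\min_{\mathcal C}\varphi$ by at most a fixed factor, so $E(0,t)\le K^t\Delta$. For a sufficiently large fixed $J$, (18) proves (i).

(ii) Let $p$ minimize $\varphi$ on the convex hull of $z_0,\dots,z_{N_0}$. Put

$$d=\varphi(z_0)-\min_{0\le k\le N_0}\varphi(z_k),\qquad E'=E(0,N_0).$$

Summing (6) with $q=z_0$ bounds each $\|z_k-z_0\|^2$, and hence $\|p-z_0\|^2$, by $2bN_0d+b\varsigma E'$. Summing (6) with $q=p$ gives

$$2aN_0(\varphi(z_0)-d-\varphi(p))\le\|p-z_0\|^2+b\varsigma E'.$$

Applying (i) on the convex hull, we obtain

$$E'\le K_0(\varphi(z_0)-\varphi(p))\le K_0\Big(1+\frac ba\Big)d+\frac{K_0b\varsigma}{aN_0}E'.$$

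For $N_0\ge2K_0b\varsigma/a$ this yields $d\ge c_0E'$, which proves (ii). If $d=0$, the piece is constant and any $n$ works. □

We can now replace (C2). The following condition reduces to (C2) when $N=1$. For $\varpi_n=h_n$ it says exactly that $\varsigma<\varsigma_*(h)$.

(C2′): $0<\liminf\varpi_n\le\limsup\varpi_n<\infty$, $\varpi_{n+N}-\varpi_n\to0$, and $\varsigma<\varsigma_*(h)$ for every cluster point $h$ of the vectors $(\varpi_{iN},\dots,\varpi_{iN+N-1})$, extended periodically.

**Theorem 3.1.** *Consider a $\varsigma$-problem with $\mathrm{Sol}(\mathcal C,\varphi)\ne\emptyset$. Under (C1) and (C2′), Algorithm 3.1 converges strongly to the unique $\hat x\in\mathrm{Sol}(\mathcal C,\varphi)$ with*

$$\langle\phi\hat x-\mu\psi(\hat x),x-\hat x\rangle\ge0,\quad\forall x\in\mathrm{Sol}(\mathcal C,\varphi).\tag{19}$$

*Proof.* The map $F$ is Lipschitz and strongly monotone with modulus $\eta=\sigma-\mu\delta$, so $\hat x$ exists and is unique. Constants may now depend on all the data. Put $\Delta_k=\varphi(x_k)-\varphi(\hat x)$. For a block of indices $m\le k<n$, write

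$$\theta=\sum\tau_k,\qquad t=\sum\tau_k\|Fx_k\|,\qquad Z=\sum\|x_{k+1}-y_k\|^2.$$

First we obtain descent over blocks. Fix a cluster pattern $h$ and $L\in(\varsigma,\varsigma_*(h))$. By Lemma 3.1 no strict $L$-cycle exists, so Proposition 3.1 applies.

Suppose that $|\varpi_k-h_k|\le\varepsilon\le a/2$ for $m\le k<m+N_0$. Start an orbit at $z_m=x_m$, and choose $n$ by Proposition 3.1(ii). By (9) and the Lipschitz continuity of $U_{h_k}$,

$$\zeta:=\max_{m\le k\le n}\|x_k-z_k\|\le K(t+\varepsilon\sqrt Z).$$

The triangle inequality gives $E(m,N_0)\ge Z/2-K(t^2+\zeta^2)$. By (7), $\varphi(x_n)-\varphi(z_n)\le K\zeta\sqrt Z$. For a small enough $\varepsilon=\varepsilon(h)$, we conclude that

$$\Delta_n\le\Delta_m-c_1Z+Kt^2\tag{20}$$

with $c_1>0$.

The set of cluster patterns is compact, so finitely many balls of radius $\varepsilon(h)/2$ cover it. By (C2′), every sufficiently late window of a fixed length is within $\varepsilon(h)$ of one of their centers. A tail of the indices therefore splits into consecutive blocks of bounded length that satisfy (20) with common constants. Their masses $\theta$ tend to zero and have divergent sum.

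Next let $\underline\varpi=\inf\varpi_k$ and $\overline\varpi=\sup\varpi_k$, and define

$$V_k=\|x_k-\hat x\|^2+c_1^{-1}(1+\overline\varpi\varsigma)\Delta_k.$$

Use $\|y_k-\hat x\|\le\|x_k-\tau_kFx_k-\hat x\|$, (6) and (20). On each block,

$$V_n+2\underline\varpi\Delta_n+Z\le V_m-2\sum\tau_k\langle Fx_k,x_k-\hat x\rangle+Kt^2.\tag{21}$$

Put $\rho=\|x_n-\hat x\|$ and $\xi=\max_{m\le k\le n}\|x_k-x_n\|$. We have $\xi\le t+K\sqrt Z$ and $t\le K\theta(1+\rho+\xi)$. Hence $t\le K\theta(1+\rho+\sqrt Z)$ for small $\theta$. Strong monotonicity gives

$$\langle Fx_k,x_k-\hat x\rangle\ge\frac\eta2\rho^2+\langle F\hat x,x_n-\hat x\rangle-K(\xi+\xi^2).$$

For small $\theta$, the resulting error $K\theta(\xi+\xi^2)+Kt^2$ in (21) is at most $Z+K\theta^2(1+\rho^2)$. Thus

$$V_n+2\underline\varpi\Delta_n+\eta\theta\rho^2\le V_m+2\theta\langle F\hat x,\hat x-x_n\rangle+K\theta^2(1+\rho^2).\tag{22}$$

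Finally define

$$\beta(\theta)=\sup_{x\in\mathcal C}\Big\{2\langle F\hat x,\hat x-x\rangle-\frac\eta4\|x-\hat x\|^2-\frac{\underline\varpi}\theta(\varphi(x)-\varphi(\hat x))\Big\}\ge0.$$

As $\theta\to0$, points at which the bracket is nonnegative stay bounded, and their objective values tend to the minimum. Their weak cluster points are solutions, so (19) gives $\beta(\theta)\to0$. For small $\theta$, (22) implies

$$(1+\eta\theta/2)V_n\le V_m+\theta(\beta(\theta)+K\theta).$$

By Lemma 2.3, $V_k\to0$ along the block endpoints. The blocks have bounded length and $\|x_{k+1}-\hat x\|\le K(\|x_k-\hat x\|+\tau_k)$. Hence $x_k\to\hat x$. □

The next theorem shows that the threshold cannot be raised for any pattern.

**Theorem 3.2.** *Let $h$ be a pattern and $\varsigma>\varsigma_*(h)$. There are a finite-dimensional $\varsigma$-problem on a polytope $\mathcal C$, a cycle $(v_n)$ of non-optimal vertices, and $\varepsilon>0$ with the following property. If*

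$$\|x_0-v_0\|\le\varepsilon,\qquad|\varpi_n-h_n|\le\varepsilon,\qquad\tau_n\sup_{x\in\mathcal C}\|Fx\|\le\varepsilon\quad(n\ge0),$$

*then Algorithm 3.1 gives $x_n=v_n$ for all $n\ge1$. In particular, for $\phi=I$, $\mu=1$ and $\psi=\delta I$ with a fixed $\delta<1$ close to $1$, the method fails for every sequence $\{\tau_n\}\subset(0,1)$.*

*Proof.* Some $\varsigma'$-problem with $\varsigma'<\varsigma$ has a cycle, and we may take its feasible set to be bounded. The squared increments of a cycle are not summable. By Proposition 3.1(i), a strict $\varsigma$-cycle must therefore exist.

Take the problem of Lemma 3.1. No $v_n$ is optimal, because solutions are fixed by every $U_\gamma$. If $\|x_n-v_n\|\le\varepsilon$, then $\|y_n-v_n\|\le2\varepsilon$. Hence $y_n-\varpi_n\nabla\varphi(y_n)$ is within $O(\varepsilon)$ of $v_n-h_n\nabla\varphi(v_n)$. For small $\varepsilon$ its projection is $v_{n+1}$, and induction applies. In the particular case, $F=(1-\delta)I$ is uniformly small on $\mathcal C$. □

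The same threshold governs the method without viscosity.

**Corollary 3.1.** *If $\varsigma<\varsigma_*(h)$, every orbit $(z_n)_{n\ge0}$ of a solvable $\varsigma$-problem converges weakly to a solution. Moreover, with $K$ depending only on $h$ and $\varsigma$,*

$$\varphi(z_n)-\min_{\mathcal C}\varphi\le\frac Kn\operatorname{dist}(z_0,\mathrm{Sol}(\mathcal C,\varphi))^2,\qquad n\ge1.$$

*Proof.* Let $R$ be this distance and $\Delta_k=\varphi(z_k)-\min_{\mathcal C}\varphi$. We have $\|z_1-z_0\|\le KR$, and (6) gives $\Delta_1\le KR^2$. By Lemma 3.1 and Proposition 3.1(i), $\sum_k\|z_{k+1}-z_k\|^2\le KR^2$.

Then (6) shows that $\sum_{k\ge1}\Delta_k\le KR^2$ and that $\|z_k-p\|$ converges for each solution $p$. Opial's lemma [2] gives weak convergence. Finally, (6) with $q=z$ and Proposition 3.1(i) give $\Delta_n\le(1+\varsigma K_0/2)\Delta_k$ for $k\le n$. Sum over $1\le k\le n$. □

We finish by computing the threshold for period two. The extremal examples are the quadratic and Huber functions familiar from performance estimation [5, 13].

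**Theorem 3.3.** *For the pattern alternating $a$ and $b$, where $0<a\le b$,*

$$\varsigma_*=\min\Big\{\frac1a+\frac1b,\ \frac2{b-a}\Big\},$$

*with $2/0=\infty$.*

*Proof.* For $\lambda=1/a+1/b$ we have $(1-a\lambda)(1-b\lambda)=1$, so $\lambda x^2/2$ has a cycle. If $b>a$, let $\varphi'(x)$ be $2x/(b-a)$ clipped to $[-1,1]$. This function has the cycle

$$\frac{a+b}2,\quad\frac{b-a}2,\quad-\frac{a+b}2,\quad-\frac{b-a}2.$$

These examples prove the upper bound.

For the lower bound, rescale so that the displayed minimum is $1$. There are two cases.

- If $b=a+2$ and $a\le\sqrt2$, put $\theta=1$.
- If $ab=a+b$ and $2\le b\le2+\sqrt2$, put $\theta=(b-2)^2/2$.

Set $\gamma=(b-a)/2$ and $\beta=a\theta+\gamma$. Then $0\le\theta\le1$ and $0\le\beta\le b$.

Suppose that an $L$-problem with $L<1$ has a cycle. Restrict $\mathcal C$ to the hull of the cycle and translate a minimizer to $0$. Then $r(q)=\langle\nabla\varphi(0),q\rangle\ge0$ on $\mathcal C$. Write two consecutive steps as

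$$y=x-a(g+s),\qquad z=y-b(g'+s'),$$

where $g=\nabla\varphi(x)-\nabla\varphi(0)$ and $g'=\nabla\varphi(y)-\nabla\varphi(0)$. With $u=x-g$ and $v=y-g'$, expansion gives

$$\begin{aligned}\|x\|^2-\|z\|^2={}&2a\langle g,u\rangle+a(2-a)\|g\|^2+2a\langle s,y\rangle+a^2\|s\|^2\\&+2b\langle g',v\rangle+b(2-b)\|g'\|^2+2b\langle s',z\rangle+b^2\|s'\|^2.\end{aligned}\tag{23}$$

Put $\varepsilon=(1/L-1)/2$. Summing (5) around the pairs and the triangle formed by $0,x,y$ yields

$$\langle g',v\rangle\ge\varepsilon\|g'\|^2,\qquad\langle g-g',u-v\rangle\ge0,\qquad\langle g,u\rangle\ge\theta\langle g',u-v\rangle+\varepsilon\|g\|^2.$$

Since $u-v=(a-1)g+g'+as$, it follows that

$$2a\langle g,u\rangle\ge2\langle\beta g'-\gamma g,\ (a-1)g+g'+as\rangle+2a\varepsilon\|g\|^2.$$

The expression

$$a(2-a)\|g\|^2+b(2-b)\|g'\|^2+2\langle\beta g'-\gamma g,(a-1)g+g'\rangle$$

equals $(2-a^2)\|g-g'\|^2$ in the first case and $0$ in the second.

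By (1) and $r\ge0$, we have

$$\langle s,y\rangle\ge0,\quad\langle s',z\rangle\ge r(z),\quad a\langle s,g+s\rangle\le r(x),\quad-b\langle s,g'+s'\rangle\le r(z).$$

The last two inequalities and $\beta\le b$ imply

$$2a\langle\beta g'-\gamma g,s\rangle\ge-a^2\|s\|^2-b^2\|s'\|^2-2ar(z)-2\gamma r(x).$$

Substituting into (23), we find

$$\|x\|^2-\|z\|^2\ge2\varepsilon(a\|g\|^2+b\|g'\|^2)+(b-a)(2r(z)-r(x)).$$

Summing around the cycle shows that $\nabla\varphi$ is constant along it. By (7), every nontrivial step then strictly decreases $\varphi$, which is impossible on a cycle. □

Consequently, the supremum of the mean step $(a+b)/2$ over the patterns with $\varsigma<\varsigma_*$ is $(1+\sqrt2)/\varsigma$. It is approached at $(a,b)=(\sqrt2,2+\sqrt2)/\varsigma$. For the pattern $(1,4)$ we have $|(1-\lambda)(1-4\lambda)|<1$ whenever $0<\lambda<5/4$, whereas $\varsigma_*=2/3$. So unconstrained quadratics do not determine the threshold.

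## 4. Conclusions

For periodic step sizes and globally smooth convex objectives, the step-size bound in [18] can be replaced by $\varsigma<\varsigma_*(h)$, and no larger threshold is possible. Below it, Algorithm 3.1 converges strongly under (C1). Above it, a cycle of vertices of a polytope defeats every choice of viscosity weights.

We have not treated $\varsigma=\varsigma_*(h)$ or general aperiodic steps. The constants in Proposition 3.1 come from compactness and are not explicit. We also do not know whether unconstrained problems determine $\varsigma_*$ for every period, as they do for periods one and two.

## REFERENCES

[1] *J. M. Altschuler and P. A. Parrilo*, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, Math. Program., 2025.

[2] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

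[3] *J. Bok and J. M. Altschuler*, Accelerating proximal gradient descent via silver stepsizes, Proc. Conference on Learning Theory, 2025.

[4] *D. Davis and D. Drusvyatskiy*, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim., **29**(2019), 207-239.

[5] *Y. Drori and M. Teboulle*, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program., **145**(2014), 451-482.

[6] *B. Goujaud, A. Dieuleveut and A. Taylor*, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett., **7**(2023).

[7] *B. Goujaud, A. Taylor and A. Dieuleveut*, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[8] *B. Grimmer*, Provably faster gradient descent via long steps, SIAM J. Optim., **34**(2024).

[9] *Y. Jeong and Y. Hong*, Silver rate is sharp for gradient descent, arXiv:2611.30100.

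[10] *A. Kharitenko and C. W. Scherer*, On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities, IEEE Trans. Automat. Control, **69**(2024).

[11] *L. Lessard, B. Recht and A. Packard*, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., **26**(2016), 57-95.

[12] *J. Ma and Y. Chen*, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[13] *A. B. Taylor, J. M. Hendrickx and F. Glineur*, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program., **161**(2017), 307-345.

[14] *J. C. Willems and R. W. Brockett*, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control, **13**(1968), 539-549.

[15] *H. K. Xu*, Iterative algorithms for nonlinear operators, J. London Math. Soc., **66**(2002), 240-256.

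[16] *H. K. Xu*, Averaged mappings and the gradient-projection algorithm, J. Optim. Theory Appl., **150**(2011), 360-378.

[17] *G. Zames and P. L. Falb*, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control, **6**(1968), 89-108.

[18] *L. Zheng and T.-C. Yin*, Hybrid iterative techniques approach to a minimization problem.
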